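\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}

\title{Lower bounds on the shift for the late work and the resource leveling problems with unit time jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of the late work $Y$ on $m$ identical parallel machines with a common due date $d$. The optimum may be zero, so one approximates $T+Y$ for some shift $T>0$. Gy\"orgyi and Kis gave a polynomial time approximation scheme (PTAS) when $T$ is proportional to the total processing time. We ask how small $T$ can be, both without machine capacities and with at most three jobs per machine. We prove that $d/\log^3 m+Y$ has no constant factor approximation algorithm unless $P=NP$. Standard bin packing techniques give a PTAS for $d\log^3m+Y$, so the smallest usable shift is $d$ up to polylogarithmic factors. If, for some $\delta>0$, 3SAT with $s$ clauses cannot be solved in time $2^{O(s^\delta)}$, then any approximation scheme for $d+Y$ needs time doubly exponential in $\varepsilon^{-1/3}$. The results carry over to resource leveling with unit time jobs on three machines. They rest on a gap reduction from 3SAT whose processing times exceed the number of clauses by only a polylogarithmic factor, which is out of reach for the earlier encodings by progression-free sets.
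\end{abstract}

\section{Introduction}

The late work criterion of B{\l}a\.zewicz \cite{Bl} measures the amount of processing done after the due dates; see \cite{St} for a survey. We consider identical parallel machines and a common due date $d$. It is strongly NP-hard to decide whether the late work $Y$ can be zero \cite{CSHB}, so $Y$ cannot be approximated within any factor. Gy\"orgyi and Kis \cite{GK} therefore approximate $T+Y$, where the \emph{shift} $T$ depends on the instance. The smaller the shift, the more such a guarantee says about $Y$.

Three observations lead us to look for the smallest possible shift.
\begin{enumerate}[i)]
\item The results of \cite{GK} leave a wide range open. There is a PTAS if $T$ is a constant fraction of the total processing time, and there is none if $T$ is a constant, unless $P=NP$. On $m$ fully loaded machines the first shift has order $md$.
\item The shift $T=d$ is a natural target. It asks that the excess late work of all the machines together be essentially a small fraction of the capacity of one machine. In resource leveling it corresponds to the amount of resource available in a single time unit.
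\item To exclude a shift close to $d$, one needs hard instances in which $d$ is barely larger than the number of machines that must miss the due date. The known way of keeping the numbers small uses progression-free sets, and such sets are provably too sparse to come within a polylogarithmic factor.
\end{enumerate}

\subsection{Problem formulations and terminology}

An instance $I$ has $m\ge2$ machines, $n$ jobs with positive integer processing times $p_j$, and a due date $d$. Let $|I|$ be its encoding length. We write $p(J)=\sum_{j\in J}p_j$, and $p_{sum}$ for the total processing time. A schedule is a partition of the jobs into sets $J_1,\dots,J_m$. Its \emph{late work} and \emph{early work} are
\[
Y=\sum_{i=1}^m\max\{0,p(J_i)-d\},\qquad X=p_{sum}-Y,
\]
and $Y^*$, $X^*$ are the optimum values. A \emph{machine capacity} $N$ requires $n_i:=|J_i|\le N$ for all $i$. The problems without and with capacities are denoted by $P|d_j=d|T+Y$ and $P|d_j=d,n_i\le N|T+Y$.

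In the \emph{resource leveling problem}, unit time jobs with resource requirements $a_j$ are assigned to $C$ time slots, at most one job per machine in each slot. The total resource usage above the limit $L$ is $\tilde Y$, and the usage below it is $\tilde X$. By \cite[Theorem~1]{GK}, this problem on $N$ machines is equivalent to $P|d_j=d,n_i\le N|Y$, with $L=d$, $C=m$ and $a_j=p_j$.

Logarithms are to base 2, and algorithms are deterministic. One of our theorems uses the following hypothesis.
\begin{quote}
(H) There is a $\delta>0$ such that the satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in time $2^{O(s^\delta)}$.
\end{quote}
We do not use the much stronger Exponential Time Hypothesis, of which refutations have been announced, as reported in \cite{BEFMX}.

\subsection{Previous work}

Gy\"orgyi and Kis \cite{GK} give a PTAS for $X$ and for $c\cdot p_{sum}+Y$, also with machine capacities. Without capacities, Li \cite{Li} gives a linear time scheme for $X$, and Palma Foster, Schewior and Soto \cite{PSS} show that the LPT rule achieves $11/12$ of $X^*$. The objective $md+Y$ is that of extensible bin packing, for which Coffman and Lueker \cite{CL} give an asymptotic fully polynomial scheme. For the makespan, Buchem et al.\ \cite{BRVW} achieve an additive error of $\varepsilon\max_jp_j$ in time $n^{O(1/\varepsilon)}$.

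On the negative side, strong NP-hardness and padding with dummy machines exclude the shift $d/m^\delta$ for every fixed $\delta>0$. Bin packing was recently shown to be hard to approximate within any additive constant \cite{OAI}, and even within $o(\log^*OPT)$ \cite{DA}. These results count bins, and do not say by how much $m$ bins must overflow.

The closest work is on the running time of approximation schemes. Chen, Jansen and Zhang \cite{CJZ} reduce 3SAT with $s$ clauses to makespan minimization with processing times $O(s^{1+\delta})$. Chen, Tao and Verschae \cite{CTV} give a gap-preserving reduction with processing times $s^{1+o(1)}$. Their numbers are built on a progression-free set with $\Omega(s)$ elements. By the theorem of Kelley and Meka \cite{KM}, such a set needs an interval of length $s\cdot2^{(\log s)^{\Omega(1)}}$. As far as we know, no shift of the form $d/\log^{O(1)}m$ has been shown to be NP-hard.

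\subsection{Results of the paper}

All our lower bounds follow from one reduction.

\begin{theorem}\label{thm:gap}
There are constants $a,c_0>0$ with the following property. Given a 3-CNF formula with $s\ge4$ clauses and an integer $m\ge s\log^as$, one can construct, in time polynomial in $m$, an instance with $m$ machines, $3m$ jobs, $d\le s\log^as$, $p_{sum}=md$ and $d/4<p_j<d/2$ for all $j$, such that
\begin{enumerate}[i)]
\item if the formula is satisfiable, then some schedule with three jobs on each machine has $Y=0$;
\item otherwise, every schedule has $Y\ge c_0d/\log^3s$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:shift}--\ref{thm:early} hold both without machine capacities and with $N=3$.

\begin{theorem}\label{thm:shift}
For every constant $\rho$, it is NP-hard to distinguish $Y^*=0$ from $Y^*>\rho\,d/\log^3m$. Hence, $d/\log^3m+Y$ has no constant factor approximation algorithm unless $P=NP$.
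\end{theorem}

This is best possible up to polylogarithmic factors, as the next statement shows. It is a routine application of the method of Karmarkar and Karp \cite{KK}, and we include it only for comparison.

\begin{prop}\label{prop:upper}
There is a PTAS for $d\log^3m+Y$ without machine capacities, and also for every fixed capacity $N$.
\end{prop}

Under (H) the lower bound moves much closer to $d$. Moreover, at $T=d$ nothing like the makespan scheme of \cite{BRVW} can exist.

\begin{theorem}\label{thm:time}
Assume (H).
\begin{enumerate}[i)]
\item If $g(m)=o((\log\log m)^{-3})$ is positive, then $g(m)\,d+Y$ has no constant factor approximation algorithm.
\item There is a constant $c_1>0$ such that no approximation scheme for $d+Y$ achieves the factor $1+\varepsilon$ in time $|I|^{O(2^{c_1\varepsilon^{-1/3}})}$.
\end{enumerate}
\end{theorem}

The reduction also limits the speed of approximation schemes for the objectives treated in \cite{GK}.

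\begin{theorem}\label{thm:early}
Let $F$ be non-decreasing and $c>0$ fixed. If $X$, or $c\cdot p_{sum}+Y$, or the makespan has an approximation scheme of running time $F(1/\varepsilon)|I|^{O(1)}$, then 3SAT with $s$ clauses can be decided in time $F(s\log^{O(1)}s)\,s^{O(1)}$.
\end{theorem}

The equivalence of \cite{GK} gives the following.

\begin{corollary}
Under the same assumptions, the above results on $X$ and $Y$ hold for resource leveling with unit time jobs, with $L,C,\sum_ja_j,\tilde X,\tilde Y$ in place of $d,m,p_{sum},X,Y$. This is so both on three machines and with an unlimited number of machines.
\end{corollary}

We close the introduction with the idea of the reduction. Unlike in earlier encodings, many unintended triples of jobs may fill a machine exactly. To rule them out, we give each job a \emph{price}, which is used only in the analysis. The prices sum to zero, and on every unintended machine the total price plus the deviation of the load from $d$ is at least~1. Summing over the machines bounds the late work from below.

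Such prices must be strictly convex along arithmetic progressions. They must also be Lipschitz, since otherwise a small deviation could buy a large negative price. Both properties can be had on a set of $h$ integers of density $\Omega(1/\log h)$, by using moduli that grow doubly exponentially. A second difficulty is that information has to travel between jobs of very different prices. We remove the price one binary digit at a time, route at price zero, and then build up the new price.

Several ingredients are borrowed. Sums of squares of digits go back to Behrend \cite{Be}; see also \cite{EHPS}. Weights that are positive on unwanted triples appear in the border tricolored sum-free sets of \cite{BCC}, and scores summing to zero are used for bin packing in \cite{DA}. Chains of pairs of jobs carry truth values in \cite{CTV}, and weighted orientations are familiar from graph balancing \cite{EKS}. To our knowledge, the Lipschitz prices of Lemma~\ref{lem:address} and their removal in Lemma~\ref{lem:route} are new.

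\section{Three auxiliary constructions}

\subsection{An orientation problem}

Let $G=(V,E)$ be a 3-regular multigraph without loops, with edge weights $w_e\in\{1,2\}$ and vertex demands $b_v\in\{1,2\}$. An orientation \emph{satisfies} $v$ if the edges directed into $v$ have total weight exactly $b_v$. The next lemma follows from Dinur's PCP theorem by standard gadgets, and it is proved in the Appendix.

\begin{lemma}\label{lem:orient}
There is a constant $\gamma>0$ and a polynomial time algorithm that maps a 3-CNF formula with $s\ge4$ clauses to such a graph with $4\le|E|\le s\log^{O(1)}s$ and $\sum_vb_v=\sum_ew_e$. If the formula is satisfiable, then some orientation satisfies all vertices. Otherwise, every orientation leaves at least $\gamma|E|$ vertices unsatisfied.
\end{lemma}

\subsection{Addresses and prices}

\begin{lemma}\label{lem:address}
For every integer $h\ge4$ one can compute, in time polynomial in $h$, a set $A$ of $h$ integers in $[0,2h\log h]$ and a function $f:A\to\Z$ with $\max|f|=O(h\log h)$, such that for all $x,x',x''\in A$,
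\begin{align}
|f(x)-f(x')|&\le20|x-x'|,\label{eq:lip}\\
f(x)+f(x')-2f(x'')&\ge1-21|x+x'-2x''|\quad\text{unless }x=x'=x''.\label{eq:conv}
\end{align}
\end{lemma}

\begin{proof}
Let $k$ be the least integer with $2^{2^k}\ge h$, so $2^k<2\log h$. Put $B_0=1$ and $B_i=2^{2^i+i}$ for $i=1,\dots,k$. Let $[x]_i$ be the residue of $x$ modulo $B_i$ that lies in $[-B_i/2,B_i/2)$, and define
\[
\mathcal S=\{x\in\Z:\ -B_i/4\le[x]_i<B_i/4\text{ for }i=1,\dots,k\}.
\]
Since $B_{i-1}$ divides $B_i/2$, the interval $[-B_i/4,B_i/4)$ meets all residue classes modulo $B_{i-1}$ equally often. By induction, $\mathcal S$ is periodic modulo $B_k$ and has density $2^{-k}$. Thus some $h2^k$ consecutive integers contain $h$ elements of $\mathcal S$, and we take these elements as $A$. They are distinct modulo $B_k$, because $h2^k\le B_k$. They can be found by enumeration, because $B_k<2h^2\log h$.

For real $t$ let
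\[
\Phi(t)=\sum_{i=1}^k\left(\frac{\operatorname{dist}(t,B_i\Z)}{B_{i-1}}\right)^2 .
\]
The $i$th term is Lipschitz with constant $B_i/B_{i-1}^2$, which is $8$ for $i=1$ and $2^{2-i}$ for $i\ge2$. Hence $\Phi$ is $10$-Lipschitz. Put $f(x)=\lfloor\Phi(2x)\rfloor$. Then (\ref{eq:lip}) holds.

For $x,x'\in\mathcal S$ we have $\operatorname{dist}(x+x',B_i\Z)=|[x]_i+[x']_i|$, and therefore
\[
\Phi(2x)+\Phi(2x')-2\Phi(x+x')=2\sum_{i=1}^k\left(\frac{[x]_i-[x']_i}{B_{i-1}}\right)^2 .
\]
Let $x,x'\in A$ be distinct, and take the least $i$ with $x\not\equiv x'\pmod{B_i}$. Then $[x]_i-[x']_i$ is a nonzero multiple of $B_{i-1}$, so the right-hand side is at least $2$. Consequently,
\[
f(x)+f(x')-2f(x'')>2\Phi(x+x')-2\Phi(2x'')\ge-20|x+x'-2x''|,
\]
and (\ref{eq:conv}) follows by integrality. If $x=x'\ne x''$, then (\ref{eq:conv}) follows from (\ref{eq:lip}).

Finally, translate $A$ and subtract a constant from $f$, so that both have minimum $0$. This preserves (\ref{eq:lip}) and (\ref{eq:conv}), and gives the stated bounds.
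\end{proof}

\subsection{Routing}

We call the two coordinates of a point $(x,y)\in\Z^2$ its \emph{position} and its \emph{price}. A family of points $(x_u,y_u)$ is \emph{regular} if
\[
x_u\ne x_{u'}\quad\text{and}\quad|y_u-y_{u'}|\le20|x_u-x_{u'}|\qquad\text{for all }u\ne u'.
\]
Regularity is preserved by translations and by multiplication with a nonzero integer.

\begin{lemma}\label{lem:route}
Let $q\ge1$, $Q=2^{q-1}$ and $H=4q+1$. Let $P_0(u)$ and $P_H(u)$, $u\in W$, be two regular families with all coordinates in $(-Q,Q)$. In time polynomial in $Q$ one can compute points $P_1(u),\dots,P_{H-1}(u)$ with coordinates in $[0,2Q)$ that have the following properties. Call $P_\ell(u)-P_{\ell-1}(u)$ the \emph{move} of $u$ in step $\ell$.
\begin{enumerate}[i)]
\item In step $1$ every move is $(Q,Q)$, and in step $H$ every move is $(-Q,-Q)$. In any other step at most three different moves occur, and their coordinates lie in $[-Q,Q]$.
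\item For each step $\ell$, the points $P_{\ell-1}(u)$ of those $u$ that make the same move in this step form a regular family.
\end{enumerate}
\end{lemma}

\begin{proof}
Steps $1$ and $H$ are prescribed, and they satisfy ii). Let $P_1(u)=(x_u,y_u)$. In the next $q$ steps we clear the binary digits $q-1,\dots,0$ of $y_u$, in this order. Just before digit $i$ is cleared, the point is $(x_u,\,y_u\bmod2^{i+1})$, and its move is $(0,0)$ or $(0,-2^i)$. Suppose that $u$ and $u'$ make the same move, and let $\Delta$ be the difference of their current prices. Then $|\Delta|<2^i$ and $\Delta\equiv y_u-y_{u'}\pmod{2^{i+1}}$. So $\Delta$ has the least absolute value in its residue class, and $|\Delta|\le|y_u-y_{u'}|$. This proves ii) for these steps.

Apply the same procedure to $P_{H-1}$, and use it backwards as steps $3q+1,\dots,4q$. Property ii) is unaffected by the reversal, since regularity is invariant under translation.

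It remains to connect, in $2q-1$ steps, two families with distinct positions and price zero. Extend the required map of positions to a permutation of $\{0,\dots,2^q-1\}$. By the theorem of Bene\v{s} \cite{Ben}, every such permutation is a composition of $2q-1$ permutations, each of which may change only one fixed binary digit $i$. The decomposition can be computed in time polynomial in $2^q$. In such a step the moves are $(0,0)$ and $(\pm2^i,0)$. The positions stay distinct and the prices stay zero, so ii) holds.
\end{proof}

\section{Reduction from 3SAT to $P|d_j=d|Y$}

In this section we prove Theorem~\ref{thm:gap}. Let $G=(V,E)$ be the graph of Lemma~\ref{lem:orient}, let $h=|E|\ge|V|$, and take $A$ and $f$ from Lemma~\ref{lem:address}.

\subsection{The instance}

Give the vertices distinct addresses $x_v\in A$. Separately, give the edges distinct addresses $x_e\in A$. Put $P_v=(x_v,f(x_v))$ and $P_e=(x_e,f(x_e))$.

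A \emph{wire} is a pair $u=(v,e)$, where $v$ is an endpoint of $e$. Number the three wires at each vertex by $r(u)\in\{1,2,3\}$, and the two wires of each edge by $r'(u)\in\{1,2\}$. Let $Q=2^{q-1}$ be the least power of two that exceeds the absolute values of all coordinates of the points $2P_v$ and $2P_e$, and let $H=4q+1$. Then $Q=O(h\log h)$ and $H=O(\log h)$. Define
\[
P_0(u)=\begin{cases}P_v&\text{if }r(u)\in\{1,2\},\\-2P_v&\text{if }r(u)=3,\end{cases}
\qquad P_H(u)=-P_e .
\]
By (\ref{eq:lip}), $P_0$ is regular on the wires with a given value of $r$, and $P_H$ is regular on the wires with a given value of $r'$. Apply Lemma~\ref{lem:route} separately to each of the six classes of wires with a given pair $(r,r')$.

The \emph{label} of $u$ in \emph{layer} $\ell$ is $\lambda_0(u)=(0,r(u))$ for $\ell=0$, and $\lambda_H(u)=(H,r'(u))$ for $\ell=H$. For $0<\ell<H$ it is
\[
\lambda_\ell(u)=\big(\ell,\ r(u),\ r'(u),\ w_e,\ \text{move in step }\ell,\ \text{move in step }\ell+1\big).
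\]
Each layer has at most $108$ labels.

Every job $j$ has a label $\lambda_j$, a point $(x_j,y_j)$ and an \emph{offset} $o_j$. Each wire $u=(v,e)$ has a \emph{short} and a \emph{long} job in every layer $\ell=0,\dots,H$, and a \emph{link} job for every step $\ell=1,\dots,H$. Each edge $e=vv'$ has one \emph{edge} job. Their data are as follows.
\begin{center}
\begin{tabular}{llll}
job&label&point&offset\\\hline
short&$\lambda_\ell(u)$&$(-1)^\ell P_\ell(u)$&$-(-1)^\ell b_v$\\
long&$\lambda_\ell(u)$&$(-1)^\ell P_\ell(u)$&$3w_e-(-1)^\ell b_v$\\
link&$(\lambda_{\ell-1}(u),\lambda_\ell(u))$&$(-1)^{\ell-1}(P_\ell(u)-P_{\ell-1}(u))$&$-3w_e$\\
edge&\textsf{edge}&$-2P_e$&$-3w_e-b_v-b_{v'}$\\
filler&\textsf{filler}&$(0,0)$&$0$
\end{tabular}
\end{center}
The label of a link job determines its point and its offset. Let $m_0=|V|+|E|+2|E|H=O(h\log h)$. As $3|V|=2|E|$, the first four rows describe exactly $3m_0$ jobs. For a given $m\ge m_0$ we add $3(m-m_0)$ filler jobs.

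The following unordered triples of labels are called \emph{admissible}:
\begin{itemize}
\item $(0,1)$, $(0,2)$, $(0,3)$;
\item $(H,1)$, $(H,2)$, \textsf{edge};
\item $\lambda$, $\lambda'$, $(\lambda,\lambda')$, for each link label $(\lambda,\lambda')$;
\item three copies of \textsf{filler}.
\end{itemize}

\begin{claim}\label{cl:code}
One can compute integers $z(\lambda)$ of absolute value $O(H^2)$ such that three labels, not necessarily distinct, have $z$-sum zero if and only if they form an admissible triple.
\end{claim}

The proof is in the Appendix. Let $Z=\max_\lambda|z(\lambda)|\ge1$, $U=2Q$ and $D=4000UZ$. The processing times and the due date are
\begin{equation}\label{eq:p}
p_j=D+300U\,z(\lambda_j)+64x_j+o_j,\qquad d=3D .
\end{equation}
The prices $y_j$ do not occur in (\ref{eq:p}). We have $|x_j|,|y_j|\le U$ and $|o_j|\le10$. Hence $0.9D\le p_j\le1.1D$, and
\begin{equation}\label{eq:d}
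d=O(QH^2)=O(h\log^3h).
\end{equation}

\subsection{Proper machines}

We distinguish four kinds of triples of jobs.
\begin{enumerate}
\item[(V)] For a vertex $v$: one job of layer $0$ from each of the three wires at $v$.
\item[(E)] For an edge $e$: its edge job, and one job of layer $H$ from each of its two wires.
\item[(L)] For a wire $u$ and a step $\ell$: one job of $u$ from each of the layers $\ell-1$ and $\ell$, and any link job with label $(\lambda_{\ell-1}(u),\lambda_\ell(u))$.
\item[(F)] Three filler jobs.
\end{enumerate}
In each of these triples the labels are admissible and the points sum to $(0,0)$; for (E), recall that $H$ is odd. So the load of the triple is $d$ plus the sum of the offsets. A set of jobs, or the machine processing it, is \emph{proper} if it is one of these triples and its load is exactly $d$. From the table we read off the following.
\begin{itemize}
\item A triple of kind (E) or (L) is proper if and only if it has exactly one long job.
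\item In a triple of kind (V), the offsets sum to $3(\omega-b_v)$, where $\omega$ is the total weight of the edges that contribute a long job. It is proper if and only if $\omega=b_v$.
\end{itemize}

\begin{claim}\label{cl:yes}
We have $\sum_jy_j=0$ and $p_{sum}=md$. If some orientation satisfies all vertices, then there is a schedule in which all machines are proper.
\end{claim}

\begin{proof}
Take any orientation, and consider a wire $u=(v,e)$. If $e$ is directed into $v$, then the (V)-triple of $v$ gets the long job of layer $0$. The (L)-triple of step $\ell$ gets the short job of layer $\ell-1$, the long job of layer $\ell$, and its own link job. The (E)-triple of $e$ gets the short job of layer $H$. If $e$ is directed away from $v$, interchange long and short. Group the filler jobs in threes.

This partitions the jobs into $m$ triples of price zero. All triples not of kind (V) are proper, and the (V)-triple of $v$ is proper if and only if $v$ is satisfied. The offsets of the (V)-triples sum to $3(\sum_ew_e-\sum_vb_v)=0$, so $p_{sum}=md$.
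\end{proof}

The next claim is the core of the reduction. Write $y(J)=\sum_{j\in J}y_j$.

\begin{claim}\label{cl:price}
If a set $J$ of jobs is not proper, then $|p(J)-d|+y(J)\ge1$.
\end{claim}

\begin{proof}
We always have $y(J)\ge-|J|U$. If $|J|\le2$, then $|p(J)-d|\ge0.8D\ge2U+1$. If $|J|\ge4$, then $p(J)-d\ge0.15|J|D\ge|J|U+1$. If $|J|=3$ and the labels are not admissible, then Claim~\ref{cl:code} gives $|p(J)-d|\ge300U-192U-30\ge3U+1$. The claim holds in all these cases.

Now let $J$ be a triple with admissible labels, and let $(\xi,\eta)$ be the sum of its points, so $\eta=y(J)$. Then $p(J)-d$ differs from $64\xi$ by at most $30$. As $\xi$ is an integer,
\begin{equation}\label{eq:dev}
|p(J)-d|\ge21|\xi| .
\end{equation}
If $J$ is of one of the four kinds, then $\eta=0$, and $p(J)\ne d$ because $J$ is not proper. So the claim holds. Two cases remain.

First, let the labels be $(0,1),(0,2),(0,3)$ or $(H,1),(H,2),\textsf{edge}$. Then
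\[
\xi=x+x'-2x'',\qquad\eta=f(x)+f(x')-2f(x''),
\]
where $x,x',x''$ are the addresses of three vertices, or of three edges. They are not all equal, since $J$ is not of kind (V) or (E). Adding (\ref{eq:conv}) and (\ref{eq:dev}) proves the claim.

Second, let $J$ consist of a job of a wire $u$ in layer $\ell-1$, a job of a wire $u'$ in layer $\ell$, and the link job of a wire $u''$ in step $\ell$, where
\[
\lambda_{\ell-1}(u)=\lambda_{\ell-1}(u''),\qquad\lambda_\ell(u')=\lambda_\ell(u'').
\]
Here $u\ne u'$, since $J$ is not of kind (L). The three wires make the same move in step $\ell$: this is recorded in the labels if $1<\ell<H$, and it holds for all wires if $\ell\in\{1,H\}$. Hence
\[
(\xi,\eta)=(-1)^{\ell-1}\big(P_{\ell-1}(u)-P_{\ell-1}(u')\big).
\]
The two points on the right form a regular family. Indeed, if $1<\ell<H$, then $u$ and $u'$ have the same pair $(r,r')$, and Lemma~\ref{lem:route}~ii) applies. If $\ell=1$, then $r(u)=r(u')$. If $\ell=H$, then $r'(u)=r'(u')$, and $P_{H-1}$ is a translate of $P_H$. Thus $\xi\ne0$ and $|\eta|\le20|\xi|$. By (\ref{eq:dev}), $|p(J)-d|+\eta\ge|\xi|\ge1$.
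\end{proof}

\begin{claim}\label{cl:no}
If a schedule has exactly $k$ machines that are not proper, then some orientation leaves at most $6k$ vertices unsatisfied.
\end{claim}

\begin{proof}
Each proper machine has three jobs, so the other machines have $3k$ jobs in total. Call an edge \emph{clean} if its edge job and all short and long jobs of its two wires are on proper machines. At most $3k$ edges are not clean.

Let $u=(v,e)$ be a wire of a clean edge. Call a job of $u$ in layer $\ell$ \emph{forward} if its machine is of kind (E), or of kind (L) for step $\ell+1$. The edge job of $e$ is unique, so layer $H$ has exactly one forward job.

Suppose that layer $\ell\ge1$ has exactly one forward job. The other job of this layer is then on a machine of kind (L) for $u$ and step $\ell$, and this is the only such machine. So layer $\ell-1$ also has exactly one forward job. This machine has exactly one long job, hence the forward jobs of layers $\ell$ and $\ell-1$ are both long or both short.

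By induction, exactly one job of $u$ in layer $0$ is on a machine of kind (V). It is long if and only if the job of $u$ on the (E)-machine of $e$ is short. That machine has exactly one long job, so exactly one of the two wires of $e$ gives a long job to a (V)-machine. Direct $e$ into the vertex of that wire. Orient the edges that are not clean arbitrarily.

If all three edges at $v$ are clean, then there is exactly one proper machine of kind (V) for $v$, and its long jobs come from the edges directed into $v$. So $v$ is satisfied. At most $6k$ vertices are incident with an edge that is not clean.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Since $h\le s\log^{O(1)}s$, both $m_0$ and $d$ are at most $s\log^as$ for a suitable constant $a$. The construction takes time polynomial in $m$. Part i) follows from Lemma~\ref{lem:orient} and Claim~\ref{cl:yes}.

For ii), consider any schedule, and let $k$ be the number of its machines that are not proper. As $p_{sum}=md$, the total overload of the machines equals their total underload. The prices sum to zero, so Claim~\ref{cl:price} gives
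\[
2Y=\sum_{i=1}^m|p(J_i)-d|=\sum_{i=1}^m\big(|p(J_i)-d|+y(J_i)\big)\ge k .
\]
By Claim~\ref{cl:no} and Lemma~\ref{lem:orient}, $6k\ge\gamma h$. Hence $Y\ge\gamma h/12$. By (\ref{eq:d}) and $\log h=O(\log s)$, this is at least $c_0d/\log^3s$ for a rational constant $c_0>0$.
\end{proof}

\section{Inapproximability of $P|d_j=d|T+Y$}

We use the instances of Theorem~\ref{thm:gap}. Part i) of that theorem respects the capacity $N=3$, and part ii) holds for all schedules, so the proofs below cover both variants. To decide satisfiability, it suffices to find a schedule with $Y<c_0d/\log^3s$ whenever the formula is satisfiable. We may assume that $s$ is large.

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
Choose an integer $K\ge2$ with $c_0K^3>\rho$, and let $m=s^K$. The reduction is polynomial, and $c_0d/\log^3s=c_0K^3d/\log^3m$. This proves the first statement. When $Y^*=0$, a factor $\rho$ approximation algorithm for $d/\log^3m+Y$ returns a schedule with $Y\le\rho\,d/\log^3m$. This proves the second.
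\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Let $\delta$ be as in (H).

For i), take $m=2^{\lceil s^\delta\rceil}$. Then $\log\log m\ge\delta\log s$, so for every constant $\rho$ and all large $s$,
\[
c_0d/\log^3s\ge c_0\delta^3d/(\log\log m)^3>\rho\,g(m)\,d .
\]
A factor $\rho$ approximation algorithm would thus decide satisfiability in time $m^{O(1)}=2^{O(s^\delta)}$.

For ii), take $m=s^2$ and $\varepsilon=c_0/(2\lceil\log s\rceil^3)$. If the formula is satisfiable, then the scheme returns a schedule with $Y\le\varepsilon d<c_0d/\log^3s$. With $c_1=(\delta/2)(c_0/2)^{1/3}$ we have $2^{c_1\varepsilon^{-1/3}}=O(s^{\delta/2})$. The running time would be $2^{O(s^{\delta/2}\log s)}$, contradicting (H).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:early}]
Take the least permitted $m$. If the formula is satisfiable, then $X^*=p_{sum}=md$. So a scheme for $X$ returns a schedule with $Y\le\varepsilon md$, and a scheme for $c\cdot p_{sum}+Y$ returns one with $Y\le\varepsilon c\,md$. In both cases some $1/\varepsilon=O(m\log^3s)$ suffices. The optimum makespan is $d$ for satisfiable formulas and at least $d+1$ otherwise, so there $1/\varepsilon=2d$ suffices. All these values are at most $s\log^{O(1)}s$.
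\end{proof}

\section{A PTAS for $P|d_j=d|d\log^3m+Y$}

We use the following result of Karmarkar and Karp \cite{KK}; see also \cite[Section~4.6]{WS}. If the configuration LP of a bin packing instance has value at most $m$, where $m\ge2$, then a packing into $m+O(\log^2m)$ bins can be found in polynomial time.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We first find a schedule with $Y\le Y^*+O(d\log^2m)$, or equivalently $X\ge X^*-O(d\log^2m)$. We may assume $m\le n$. If there are no capacities, put $N=n$. If $N$ is fixed, add jobs of length zero until $n=mN$. Rescale time so that $d=n$, round each $p_j$ down to an integer, and cap it at $d$. This decreases $X^*$ by at most $d$. Sort the jobs so that $p_1\ge\dots\ge p_n$.

A \emph{pattern} is a multiset of at most $N$ integers from $\{0,\dots,d\}$ with sum at most $d$. Consider the following linear program. Each job $j$ chooses its early part $t\in\{0,\dots,p_j\}$ with weights $\alpha_{jt}\ge0$ that sum to $1$. Patterns of total weight $m$ must cover each value $t$ at least $\sum_j\alpha_{jt}$ times. The objective is to maximize $\sum_{j,t}t\,\alpha_{jt}$. Its optimum $\Lambda$ is at least the optimum early work of the rounded instance. Patterns correspond to paths in an acyclic graph on the pairs (number of entries, sum), so the program can be solved in polynomial time as a flow problem with side constraints.

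Let $\psi$ be the non-increasing, left-continuous function on $(0,n]$ that takes each value $t$ on an interval of length $\sum_j\alpha_{jt}$. Put $t_j=\psi(j)$. Only the jobs $1,\dots,j-1$ can contribute values above $p_j$, so $t_j\le p_j$. Also $\sum_jt_j\ge\Lambda-d$. Since $\psi\ge t_j$ on $(j-1,j]$, decreasing the entries of the patterns gives a fractional packing of $t_1,\dots,t_n$ by patterns of total weight $m$.

Without capacities, pack the $t_j$ into $m+k$ bins of size $d$, where $k=O(\log^2m)$. Use $m$ of the bins as machines, and assign the other jobs arbitrarily. The loss is at most $kd$.

For fixed $N$, pack the items $t_j+d+1$ into $m+k$ bins of size $d+N(d+1)$ instead. Every bin holds at most $N$ items, and the $t_j$ in a bin with exactly $N$ items sum to at most $d$. As $n=mN$, at most $kN$ bins hold fewer than $N$ items. Use the bins with $N$ items as machines, and fill the remaining machines arbitrarily with $N$ jobs each. The loss is at most $kN^2d$.

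The error is thus at most $c'd\log^2m$ for a constant $c'$. If $\log m\ge c'/\varepsilon$, this is at most $\varepsilon d\log^3m$. Otherwise $m$ is bounded by a function of $\varepsilon$. In that case we run the PTAS of \cite[Theorem~3]{GK} for $X$ with accuracy $\varepsilon/m$, and its error is at most $\varepsilon X^*/m\le\varepsilon d$.
\end{proof}

\section{Final remark}

Without capacities, or with three jobs per machine, the shift in the PTAS of \cite{GK} can be lowered to $d\log^3m$, but not to $d/\log^3m$ unless $P=NP$. We have not optimized the exponents. In the lower bound, one factor $\log m$ comes from the density of the addresses, and two come from the encoding of the labels. We have not settled whether $d+Y$ admits a PTAS, or even a constant factor approximation algorithm. Theorem~\ref{thm:time} shows only that, under (H), such a PTAS would have to be very slow.

\section{Appendix}

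\begin{proof}[Proof of Lemma~\ref{lem:orient}]
We use the quasi-linear PCP theorem of Dinur \cite{Di}, followed by the degree reduction of Papadimitriou and Yannakakis \cite{PY}. Together they give constants $\gamma_0>0$ and $\Delta_0$, and a polynomial time map to formulas with $s'\le s\log^{O(1)}s$ clauses, in which each variable occurs at most $\Delta_0$ times. Each clause has three literals, not necessarily distinct. Satisfiable formulas are mapped to satisfiable ones. If the input is not satisfiable, then every assignment violates at least $\gamma_0s'$ clauses.

Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by the equations
\[
\bar\ell_1+\beta_1+\beta_2=1,\qquad\beta_2+\ell_2+\beta_3=1,\qquad\beta_3+\beta_4+\bar\ell_3=1,
\]
with four new $0/1$ variables. They have a solution in the $\beta_i$ if and only if the clause is true. Each equation becomes a vertex of demand $1$.

A variable with $t$ occurrences in the equations becomes a cycle $v_1,\bar v_1,\dots,v_t,\bar v_t$ of vertices of demand $2$. The edges $v_i\bar v_i$ have weight $2$, and the other edges of the cycle have weight $1$. Each cycle vertex has a third edge, of weight $1$. The equation containing the $i$th occurrence is joined to $v_i$ by this edge if the occurrence is positive, and to $\bar v_i$ if it is negative. The unused third edges have a loose end for now.

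A satisfied cycle vertex receives either its edge of weight $2$ only, or its two edges of weight $1$ only. So if the whole cycle is satisfied and $v_i$ receives its edge of weight $2$, then so does $v_{i+1}$, cyclically. Hence a satisfied cycle has exactly two states. In the state \emph{true}, the third edges leave all $v_i$ and enter all $\bar v_i$. In the state \emph{false}, the opposite holds. In both states an equation receives exactly the edges of its true literals.

Take a second copy of this structure, in which the equations have demand $2$. Merge each loose edge with its copy into a single edge of weight $1$. The result is a 3-regular multigraph with $63s'$ edges. The demands of a vertex and of its copy add up to the total weight of the edges at that vertex, so $\sum_vb_v=\sum_ew_e$.

Given a satisfying assignment, orient the first copy accordingly and the second copy in reverse. This is consistent on the merged edges, and it satisfies all vertices.

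Conversely, given an orientation, read the value of each variable from its cycle in the first copy if that cycle is satisfied, and choose it arbitrarily otherwise. Every violated clause has an unsatisfied vertex among its three equations or on the cycle of a variable in these equations. Each vertex is counted by at most $\Delta_0$ clauses. So we may take $\gamma=\gamma_0/(63\Delta_0)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:code}]
We first assign linear forms to the labels. Every label $\lambda$ of a layer, except $(0,3)$, gets its own indeterminate $\zeta_\lambda$. The label \textsf{filler} gets $0$. The forms of $(0,3)$, of \textsf{edge} and of the link labels are then determined by requiring that all admissible triples sum to zero. Besides $0$, three types of forms occur:
\begin{enumerate}[a)]
\item $\zeta_\lambda$;
\item $-\zeta_\lambda-\zeta_{\lambda'}$, where the label of this form completes $\lambda,\lambda'$ to an admissible triple;
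\item $\zeta_{(0,1)}+\zeta_{(0,2)}-\zeta_\mu$, for a link label $((0,3),\mu)$.
\end{enumerate}
Distinct labels have distinct forms. The coefficients of the three types sum to $1$, $-2$ and $1$. So a triple with sum zero either consists of three fillers, or it has one form of type b) and two forms of type a) or c).

If both of the latter have type a), then the triple is admissible. If one has type c), then its term $-\zeta_\mu$ can be cancelled only by the form $\zeta_\mu$. The third form is then $-\zeta_{(0,1)}-\zeta_{(0,2)}$, which belongs to $(0,3)$, and the triple is again admissible. Thus every other triple has a nonzero form as its sum.

There are $O(H)$ labels, and each indeterminate occurs in $O(1)$ forms. Hence it occurs in $O(H^2)$ sums of three forms. Give values to the indeterminates one by one. A nonzero sum forbids at most one value of the last indeterminate occurring in it. So we can choose non-negative integers of size $O(H^2)$ at which none of the nonzero sums vanishes. Let $z(\lambda)$ be the resulting value of the form of $\lambda$.
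\end{proof}

\end{document}
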